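\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\vt}{\vec\tau}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof}\/:\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Gibbs sources of interacting qubits that no boundary state makes compressible to their entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs states of interacting qubits in growing cubes form a quantum information source. For a classical interaction, some boundary configuration always makes this source compressible to its entropy rate. We show that for quantum interactions this can fail to the largest possible extent. For every $d\ge2$ and $\epsilon>0$ we construct a translation-invariant finite-range interaction on $\Z^d$ and a temperature such that, in large cubes and whatever the state of the qubits outside, the entropy is at most $\epsilon$ per site, while reliable compression needs at least $1-\epsilon$ qubits per site. Any law on $[0,1]$ can be approximated in this way by the information spectrum, and no pure phase is a limit of these Gibbs states. The interactions are arbitrarily small perturbations of classical ones with infinitely many ground states. The coding theorem of Datta and Suhov assumes finitely many. A second example, in $d=2$, shows that even then it can fail if the ground state on the boundary is unstable.
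\end{abstract}

\section{Introduction}

This paper concerns the number of qubits needed to store the output of a quantum spin system in thermal equilibrium. The system occupies a finite volume, and the spins outside it are held in a fixed state [see Section~\ref{setup}]. Datta and Suhov \cite{DS} studied this source for small quantum perturbations of a classical interaction at low temperature. They assumed finitely many periodic ground states and the Peierls condition, took one of the ground states as the boundary condition, and identified the compression limit with the von Neumann entropy rate. We ask how far such a theorem can be extended if one is free to choose the boundary condition.

The theorems of Shannon \cite{Sh} and Schumacher \cite{Sc} rest on the equipartition property: the information per symbol concentrates at its mean, which is the entropy rate. This property holds for the marginals of every ergodic state on a quantum lattice \cite{BKSS}. When it fails, the compression limit is the upper edge of the distribution of the information per symbol, known as the \emph{information spectrum} \cite{Han,BD}.

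For finite-volume Gibbs states, equipartition can fail only at a transition with latent heat. There a particular boundary condition may well produce a mixture of phases, as the periodic one does \cite{BKU}. In a classical system the remedy is to choose another. Every pure phase is a limit of Gibbs states with a fixed outside configuration \cite[Theorem 7.12]{Ge}, although some mixed states are not \cite{Co}, and a suitable configuration always restores equipartition. One might therefore hope to remove all the perturbative hypotheses of \cite{DS} at the price of choosing the outside state well.

We show that this is impossible. We construct translation-invariant finite-range interactions of qubits whose information spectrum in large cubes, at one temperature, is close to any prescribed law on $[0,1]$. The approximation is uniform over \emph{all} states of the outside qubits, including entangled states that depend on the cube. In particular, a source of almost zero entropy can be almost incompressible under every boundary condition. Of the hypotheses of \cite{DS}, only the one on classical ground states is violated. We also show that the theorem of \cite{DS}, which is stated for an arbitrary periodic ground state on the boundary, can fail under its own hypotheses when that ground state is unstable.

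The closest earlier work is that of Fannes and Werner \cite{FW}, who use the same notion of boundary condition. They showed that the restriction of a quantum equilibrium state to a finite subsystem need not be a mixture of Gibbs states of that subsystem. The question whether equilibrium states are nevertheless obtained from boundary conditions in the thermodynamic limit is recalled in \cite{ABL}, where another notion of boundary condition is developed. For boundary conditions given by states, our examples answer it negatively for all pure phases at once. We know of no earlier example of this kind. The recent counterexamples to the weak Gibbs property \cite{Pe,We} address a different matter, the comparison of marginals of an infinite-volume state with finite-volume Gibbs states. Our results do not concern arbitrary operators added near the boundary.

Section~\ref{setup} describes the systems and records what holds in general. Section~\ref{results} states the results and explains the mechanism in a simple model. The two theorems are proved in Sections~\ref{proof1} and~\ref{proof2}.

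\section{Quantum spin systems and boundary conditions}\label{setup}

Each site $x\in\Z^d$ carries a qubit, with Pauli matrices $\vt_x=(\tau^1_x,\tau^2_x,\tau^3_x)$. A \emph{configuration} assigns an eigenvalue of $\tau^3$ to each site. We read it as a spin $+1,-1$ or as a bit $0,1$. Interactions $\Phi=\{\Phi_X\}$ are translation invariant and of finite range. An interaction is \emph{classical} if it is diagonal in the basis of configurations.

A \emph{boundary condition} for a finite set $\Lambda$ is any state $\omega$ of the qubits outside $\Lambda$. It defines
\[
H^\omega_\Lambda=\sum_{X\cap\Lambda\ne\emptyset}(\mathrm{id}_\Lambda\otimes\omega)(\Phi_X),\qquad
\rho^{\omega,\Lambda}=\frac{e^{-\beta H_\Lambda^\omega}}{\Xi^{\omega,\Lambda}},\qquad
\Xi^{\omega,\Lambda}=\tr e^{-\beta H_\Lambda^\omega}.
\]
When $\omega$ is a configuration $\sigma$, these are the states of \cite{DS}. That paper takes $\Phi=\Phi_0+Q$ and assumes:
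\begin{enumerate}
\item[(i)] translation invariance and finite range;
\item[(ii)] $\Phi_0$ is classical, has finitely many periodic ground states, one of which is $\sigma$, and satisfies the Peierls condition;
\item[(iii)] $Q$ does not commute with $\Phi_0$, and $\|Q_X\|\le\mathrm{const}\cdot\lambda^{s(X)}$, where $s(X)$ is the size of the smallest connected set containing $X$.
\end{enumerate}
In addition, $\beta$ is large and $\lambda$ is small.

Choose an eigenvector of $\rho^{\omega,\Lambda}$ from an orthonormal eigenbasis, with probability equal to its eigenvalue $\kappa$. Write $\Pb$ and $\E$ for probability and expectation, and put
\[
I^{\omega,\Lambda}=-|\Lambda|^{-1}\log_2\kappa .
\]
The law of $I^{\omega,\Lambda}$ is the information spectrum. Its mean is $S(\rho^{\omega,\Lambda})/|\Lambda|$, where $S$ is the von Neumann entropy. The best fidelity at rate $R$, in the sense of \cite{DS}, is
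\[
F^{\omega,\Lambda}(R)=\max\{\tr\rho^{\omega,\Lambda}P:\ P\text{ a projection of rank at most }2^{R|\Lambda|}\}.
\]
Compression at rate $R$ is \emph{reliable} if this tends to one. Splitting the eigenvalues by size gives, for $\delta>0$,
\begin{equation}\label{fid}
\Pb(I^{\omega,\Lambda}\le R)\le F^{\omega,\Lambda}(R)\le\Pb(I^{\omega,\Lambda}\le R+\delta)+2^{-\delta|\Lambda|}.
\end{equation}

The following standard facts show where counterexamples cannot be found.

\begin{proposition}\label{positive}
Let $\Lambda=[-n,n]^d$ and $n\to\infty$.

(a) For every $\Phi$ and all but countably many $\beta$, the variable $I^{\omega,\Lambda}$ converges in probability to a constant, uniformly in $\omega$. For $d=1$ there are no exceptional $\beta$.

(b) If $\Phi$ is classical, then for every $\beta$ there is a configuration $\sigma$ such that $I^{\sigma,\Lambda}$ converges in probability to a constant.
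\end{proposition}

\begin{proof}
The functions $|\Lambda|^{-1}\ln\Xi^{\omega,\Lambda}$ converge, uniformly in $\omega$, to a convex function of $\beta$. So it suffices to show that the energy per site concentrates. Its moment generating function is a ratio of partition functions, and Chernoff's bound applies wherever the limit is differentiable. For $d=1$ the limit is analytic \cite{Ar}. This proves (a).

For (b), take an ergodic Gibbs measure. Let $B_n$ be the event that the energy per site in $[-n,n]^d$ differs from its almost sure limit by more than $\delta$. For $n\ge N$, its probability under the boundary condition $\sigma$ is at most the conditional probability of $\bigcup_{j\ge N}B_j$ given $\sigma$ outside $[-n,n]^d$. Let $n\to\infty$, using backward martingale convergence, and then let $N\to\infty$. The limit is zero for almost every $\sigma$ and all rational $\delta>0$.
\end{proof}

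\section{Lower bounds on the data compression limit}\label{results}

Our main result is as follows. The distance $W$ between two laws is the minimum of $\E|Y-Y'|$ over all couplings of variables $Y,Y'$ with these laws.

\begin{theorem}\label{main}
Let $d\ge2$ and $\epsilon>0$, and let $\mu$ be a probability measure on $[0,1]$. There are translation-invariant finite-range interactions $\Phi_0$ and $Q$, with one qubit per site and $\Phi_0$ classical, such that for every sufficiently large $\beta$ the interaction $\Phi_0+\beta^{-1}Q$ has the following properties at inverse temperature $\beta$.

(a) For all sufficiently large cubes $\Lambda$,
\[
\sup_\omega\ W\big(\text{law of }I^{\omega,\Lambda},\ \mu\big)\le\epsilon .
\]

(b) No pure phase, that is, no extremal KMS state, is a limit along cubes $\Lambda\nearrow\Z^d$ of states $\rho^{\omega,\Lambda}$ or of their mixtures over $\omega$.
\end{theorem}

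The perturbation and the temperature can thus both be arbitrarily small. It is assumption (ii) that fails. By Proposition~\ref{positive}, the restriction $d\ge2$, the non-classical term and the matching of the interaction to the temperature are all necessary in (a).

\begin{corollary}
For $d\ge2$ and $0<\epsilon<1$, there are an interaction of this form and an inverse temperature such that, for all large cubes and all $\omega$,
\[
S(\rho^{\omega,\Lambda})\le\epsilon|\Lambda|,\qquad F^{\omega,\Lambda}(1-\epsilon)\le1-\epsilon/4 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to $\mu=(1-\epsilon/2)\delta_0+(\epsilon/2)\delta_1$ with accuracy $\epsilon^2/16$. Then $\E I^{\omega,\Lambda}\le\epsilon$, and Markov's inequality gives $\Pb(I^{\omega,\Lambda}>1-\epsilon/2)\ge3\epsilon/8$. Use (\ref{fid}) with $\delta=\epsilon/2$.
\end{proof}

The mechanism is easiest to see with several qubits per site. The exchange operator $\vt_1\cdot\vt_2$ has eigenvalues $-3,1,1,1$, so for $s=\pm1$,
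\begin{equation}\label{bond}
\tr e^{-Js\,\vt_1\cdot\vt_2}=4\cosh^3\!J\;(1+s\tanh^3\!J).
\end{equation}
If the second qubit is replaced by its expectation in any state, the operator becomes $\vec b\cdot\vt_1$. This has a symmetric spectrum, and the dependence on $s$ disappears. We combine this observation with Fisher's decoration transformation \cite{Fi}.

\begin{proposition}\label{toy}
Put $2d+1$ qubits at each site $x$: one with spin $s_x$, and one with Pauli matrices $\vt_{x,y}$ for each neighbour $y$. Let $\Phi_{\{x,y\}}=s_xs_y\,\vt_{x,y}\cdot\vt_{y,x}$. For every finite $\Lambda$ and every $\omega$, the spins $s_x$ form the Ising model with free boundary condition and coupling $K$ given by $\tanh K=\tanh^3\beta$. For $d\ge2$ and large $\beta$, no pure phase is a limit of the states $\rho^{\omega,\Lambda}$, or of their mixtures over $\omega$, along any sequence $\Lambda\nearrow\Z^d$.
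\end{proposition}

\begin{proof}
Trace out the auxiliary qubits. An internal bond gives (\ref{bond}) with $J=\beta$. A bond leaving $\Lambda$ has the form $s_x\,\vec b\cdot\vt_{x,y}$ and gives the constant $2\cosh(\beta|\vec b|)$. For large $K$, every limit state therefore has $\langle s_x\rangle=0$ and $\langle s_xs_y\rangle\ge1/2$ for all $x,y$. But extremal KMS states are factor states, and in a factor state the covariance of a local observable with its translates tends to zero at infinity \cite[Theorems 5.3.30 and 2.6.10]{BR}.
\end{proof}

This model has no latent heat, and it relies on the boundary never passing between the qubits of one site. In Theorem~\ref{main} the phases must have different entropies. Moreover, the roles of the qubits must be assigned by the configuration itself, so that a face of the cube can cut a group of qubits anywhere.

Our second result stays within assumptions (i)--(iii). On $\Z^2$, let $\Phi_0$ give energy $1$ to each pair of diagonal neighbours with opposite spins. This is a pair of uncoupled Ising ferromagnets. It satisfies the Peierls condition and has four periodic ground states, one of which is $\sigma_x=(-1)^{x_1+x_2}$.

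\begin{theorem}\label{unstable}
Take this $\Phi_0$ and this $\sigma$. For every $\lambda\in(0,1)$ and every $\beta\ge\beta_0(\lambda)$, there are $\delta>0$ and a translation-invariant $Q$ of range $3$, not commuting with $\Phi_0$ and with $\|Q_X\|\le\lambda^{s(X)}$, such that the Gibbs states of $\Phi_0+Q$ satisfy
\[
F^{\sigma,\Lambda}\Big(\frac{S(\rho^{\sigma,\Lambda})}{|\Lambda|}+\delta\Big)\le1-\delta
\]
in all large squares $\Lambda$ of even side. Along these squares $I^{\sigma,\Lambda}$ does not converge in probability to a constant.
\end{theorem}

\noindent{\it Remark}\/: Here $Q$ depends on $\beta$. So Theorem~1 of \cite{DS} does not hold for every ground state with thresholds on $\beta$ and $\lambda$ that are uniform over the perturbations allowed by (iii). Its proof uses estimates of quantum Pirogov--Sinai theory \cite{DFF,BKU} that apply to \emph{stable} ground states, and our $Q$ makes $\sigma$ unstable. The example does not affect the stable case.

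\section{Proof of Theorem \ref{main}}\label{proof1}

The model is a dense gas of horizontal words, called blocks. Each block carries a label, and a long payload whose entropy depends on the label. Labels of nearby blocks are coupled through exchange operators. These are placed so that no boundary condition can favour one label over another.

\medskip\noindent{\bf The interaction.}
Choose $k\ge1$ and numbers $\theta_a\in(0,1]$, $a\in\{\pm1\}^k$, such that $2^{-k}\sum_a\delta_{\theta_a}$ is within $\epsilon/2$ of $\mu$. The remaining parameters are chosen large in the order $r,\Delta,J,\beta$. Here $r\ge\max(k,34)$ and $\Delta$ are integers. Put $g=r+6$ and $M=r\Delta$.

Divide the displacements
\[
me_1\pm e_i,\qquad M\le|m|<12M,\quad 2\le i\le d,
\]
into \emph{classes}, each consisting of $\Delta$ consecutive values of $m$ with the same $\pm e_i$. If $A$ is a class, so is $-A$. A \emph{channel} is a pair $c=(A,j)$ with $1\le j\le k$, and we put $\bar c=(-A,j)$. The number of channels is $n=44rk(d-1)$, which does not depend on $\Delta$.

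Define the following words in the letters $0,1,*$, where $*$ stands for an arbitrary bit:
\begin{gather*}
\mathsf T_i=1\,0^{r+i}\,1\quad(1\le i\le4),\qquad \mathsf S=1^g*1^g,\\
\mathsf C=\mathsf T_2\,(*^r1)^N\,\mathsf T_3,\qquad
\mathsf B=\mathsf T_1\,1^\Delta\,\mathsf S^{3n}\,\mathsf C\,\mathsf S^n\,1^{\Delta'}\,\mathsf T_4 .
\end{gather*}
Choose $N$ and $\Delta'\in[\Delta,\Delta+r]$ so that $\mathsf B$ has length $M$. The $\mathsf T_i$ are called \emph{tags}. A copy of $\mathsf B$ placed on the lattice in the direction $e_1$ is a \emph{block}, and a copy of $\mathsf C$ is a \emph{core}. Both are called \emph{placements}, and are named by their first site.

The stars of the $4n$ words $\mathsf S$ are called \emph{slots}. Each channel $c$ receives four of them:
\begin{itemize}
\item a left \emph{seal} $\ell_c$ among the first $n$ slots, and a right seal $\ell'_c$ among the last $n$;
\item a \emph{relay}, with spin $t_c$, and a \emph{port} $p_c$, among the other $2n$.
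\end{itemize}
The port is put to the left of the relay if the class of $c$ has $m>0$, and to the right if it has $m<0$.

The spins at the first $k$ stars of a core form its \emph{label} $a$. The bits at its other $\nu=rN-k$ stars form its \emph{payload} $y$. As $\Delta\to\infty$ we have $\nu/M\to(r-2)/(r+1)$, so we may assume
\begin{equation}\label{nu}
\nu/M\ge1-3/r .
\end{equation}
Let $\pi(y|a)>0$ be the law of $\nu$ independent identically distributed bits, each of entropy $\theta_a$.

Let $\Pi_u$ project on the configurations that agree with the block $u$ at all its letters $0$ and $1$. Let $\Pi'_w$ do the same for the core $w$. The interaction $\beta\Phi_0+Q$ consists of the terms
\begin{align}
&-\beta\,\Pi_u,\label{ta}\\
&-\Pi'_w\ln\pi(y_w|a_w),\label{tb}\\
&J\,\Pi_u\;a_{u,j}\,t_{u,c}\;\vt(\ell_{u,c})\cdot\vt(\ell'_{u,c}),\label{tc}\\
&J\,\Pi_u\Pi_v\;t_{u,c}\,t_{v,\bar c}\;\vt(p_{u,c})\cdot\vt(p_{v,\bar c}).\label{td}
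\end{align}
Here $c=(A,j)$, and $a_u$ is the label of the core of $u$. In (\ref{td}) we require $v-u\in A$, and each unordered pair $\{u,v\}$ occurs once for each $j$. The terms (\ref{ta}) form $\beta\Phi_0$, and the others form $Q$. It matters that (\ref{tb}) uses $\Pi'_w$ and not $\Pi_u$: its support must lie between the seals.

\medskip\noindent{\bf Sectors.}
Fix a cube $\Lambda$ of side $L>100M$ and a boundary condition $\omega$, and write $H=H_\Lambda^\omega$. Rows are parallel to $e_1$. A placement is \emph{anchored} if its first or its last tag lies in $\Lambda$. For a given configuration in $\Lambda$, an anchored placement is \emph{present} if all its letters $0$ and $1$ in $\Lambda$ agree with the configuration. Otherwise it is \emph{absent}.

\begin{lemma}\label{sep}
Two distinct present placements with at least two common sites in $\Lambda$ are a block and its own core. Changing the bit at a star of a present block does not change the set of present placements.
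\end{lemma}

\begin{proof}
A placement cut by the left face of $\Lambda$ cannot meet one cut by the right face. Suppose that neither of the two is cut by the left face; the other case is symmetric, with last tags in place of first tags. Then both first tags lie in $\Lambda$.

Let $P'$ start no earlier than $P$. The first two letters $10$ of $P'$ lie in $P$. Since $P$ ends with $1$, the entire first tag of $P'$ lies in $P$. It has more than $r$ consecutive zeros, whereas each run of stars has length at most $r$ and is flanked by ones. So it coincides with a tag of $P$ of the same index. Each tag occurs once in $\mathsf B$, and the first claim follows.

An anchored placement that contains a star, in $\Lambda$, of a present block shares at least two sites of $\Lambda$ with that block. Unless it is the block or its core, it is absent both before and after the change.
\end{proof}

The seals and ports in $\Lambda$ of present blocks are called \emph{quantum sites}. A \emph{sector} is the span of the configurations obtained from a given one by varying the bits at its quantum sites. By Lemma~\ref{sep}, the sectors decompose the Hilbert space. A block with a slot in $\Lambda$ is anchored, so off-diagonal factors in $H$ act only at quantum sites. Hence $H$ preserves every sector. We take its eigenvectors within sectors.

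The first $g$ sites of a row of $\Lambda$ form a \emph{rim}, and so do the last $g$. A placement that is not anchored meets $\Lambda$ in at most part of a tag, inside one rim. A rim contains at most one quantum site $q$, because slots are flanked by $1^g$. On a sector, the part in $\Lambda$ of a projection $\Pi_u$ or $\Pi'_w$ is therefore
\begin{equation}\label{three}
1\ \text{ if present},\qquad 0\ \text{ if absent},\qquad \alpha+\alpha'\tau^3_q\ \text{ if not anchored},
\end{equation}
where $\alpha'=0$ if there is no such $q$.

A present block is \emph{whole} if its two innermost seals, one on each side, lie in $\Lambda$. Its core, relays and ports then lie in $\Lambda$ and off the rims. For a present block $u$ and $c=(A,j)$, a \emph{partner} of $(u,c)$ is a present block $v\in u+A$ with $p_{v,\bar c}\in\Lambda$. We need two geometric facts.

\smallskip
(G1) \emph{If $(u,c)$ has a partner $v$, every other block $v'\in u+A$ is anchored and absent.}
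The site $p_{v,\bar c}\in\Lambda$ is more than $\Delta+g$ from both ends of $v$. So it lies in $v'$, more than $g$ from both ends. Thus $v'$ is anchored, and Lemma~\ref{sep} applies.

\smallskip
(G2) \emph{Let $u$ be whole, and let $v$ be a partner of $(u,c)$ that is not whole. Then the relay and one seal of $(v,\bar c)$ lie in $\Lambda$ off the rims, and the other seal lies outside $\Lambda$.}
Suppose that the innermost right seal of $v$ is outside $\Lambda$. It is beyond the right face, and so are all right seals of $v$. Since $u$ is whole, $v_1>u_1$. The class of $\bar c$ then has $m<0$, so the relay is to the left of the port, which lies in $\Lambda$. The left seal is further left still, and the left face is far away. The other case is symmetric.

\smallskip
The \emph{vertices} are the label spins and relays of the whole blocks, together with the relays $t_{v,\bar c}$ in (G2). The \emph{environment} is the configuration away from the vertices, the quantum sites and the payloads of whole blocks. By Lemma~\ref{sep}, these three groups of bits vary freely once the environment is fixed.

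\begin{lemma}\label{ising}
For every $\omega$, the following hold conditionally on the environment.

(a) The vertex spins form an Ising model with no external field and couplings $K_e\ge0$. There are no edges between vertices with different indices $j$.

(b) Each term (\ref{tc}) or (\ref{td}) whose blocks are present and contained in $\Lambda$ gives an edge with $\tanh K_e=\tanh^3J$. We call these edges regular.

(c) Each eigenvalue of $\rho^{\omega,\Lambda}$ has the form
\begin{equation}\label{factor}
\kappa=\kappa'\prod_{u\ \mathrm{whole}}\pi(y_u|a_u),
\end{equation}
where $\kappa'$ does not depend on the payloads of the whole blocks.
\end{lemma}

\begin{proof}
The payload of a whole block lies off the rims. By Lemma~\ref{sep} it enters only the term (\ref{tb}) of its own core. That term is supported in $\Lambda$, so $\omega$ does not alter it. This gives (c). Summing over the payloads removes these terms, since $\sum_y\pi(y|a)=1$.

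The vertices also lie off the rims. By (\ref{three}), (G1) and (G2), the remaining terms of $\beta H$ that depend on them are of three kinds.
\begin{enumerate}
\item A term (\ref{tc}) of a whole block with both seals in $\Lambda$, or a term (\ref{td}) between a whole block and a partner. It equals $J's\,\vt_1\cdot\vt_2$, where $s$ is a product of two vertex spins. The number $J'$ is $J$ times the expectation of a projection in $\omega$, so $J'\ge0$. At least one of the two qubits lies off the rims. These terms will give the edges.
\item A term (\ref{tc}) whose relay is a vertex and which has just one seal $\ell$ in $\Lambda$. It equals $s\,\vec b\cdot\vt(\ell)$, where $s$ is a product of one or two vertex spins. The seal $\ell$ lies off the rims.
\item The sum of the terms (\ref{td}) of a pair $(u,c)$ with $u$ whole and no partner. All $v\in u+A$ lie in one row and can meet only one rim. So the sum equals $t_{u,c}\,\vt(p_{u,c})\cdot(\vec b+\vec b'\tau^3_q)$. The port lies off the rims.
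\end{enumerate}
The real vectors $\vec b,\vec b'$ depend only on $\omega$ and the environment. In kind 3 they may involve relays whose ports are outside $\Lambda$, but such relays are not vertices.

In kinds 2 and 3, the seal or port occurs in no other term that is nonzero on the sector. A half-turn of this qubit about an axis orthogonal to $\vec b$ and $\vec b'$ reverses the sign of the term. So the trace over the quantum sites does not depend on these signs, and we set them equal to $+1$.

Next we show that the trace factorizes over the terms of kind 1. By (G1), the exchange operators that survive in $\Lambda$ act on disjoint pairs of qubits. Any other term acting on two quantum sites is a term (\ref{td}) in which one block $v$ meets $\Lambda$ without being anchored. Since $M\le|u_1-v_1|<12M$, the other block $u$ is disjoint from $\Lambda$ or contained in it. In the first case the term acts on at most one quantum site. In the second case it vanishes or, by (G1), belongs to a sum of kind 3. Such a sum attaches a port, which is used nowhere else, to a single site $q$. Hence each connected group of interacting quantum sites contains at most one exchange operator.

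A group containing a term of kind 1 has Hamiltonian $J's\,\vt_1\cdot\vt_2+G$. Here $G$ does not depend on the vertices, does not act on qubit $1$ (chosen off the rims), and commutes with $\tau_2^3$. Split the space according to the value of $\tau^3_1\tau^3_2$, and drop qubit $1$ in each part. The exchange operator becomes $1$ in one part and $-1+2\tau^1_2$ in the other. The trace of the group is therefore
\[
w(s)=e^{-J's}\,T(0)+e^{J's}\,T(2J's),\qquad T(z)=\tr e^{-G-z\tau_2^1}.
\]
The function $T$ is convex, and conjugation by $\tau^3_2$ shows that it is even. Thus
\[
w(+1)-w(-1)=2\sinh J'\,\big(T(2J')-T(0)\big)\ge0 .
\]
So $w(s)$ is proportional to $e^{K_es}$ with $K_e\ge0$, which proves (a). In case (b), $J'=J$ and neither qubit is in a rim, so (\ref{bond}) applies.
\end{proof}

\noindent{\bf Order in the bulk.}
Divide $\Z^d$ into \emph{cells} $\{3Mi,\dots,3Mi+3M-1\}\times\{x'\}$, indexed by $(i,x')\in\Z^d$. A cell in $\Lambda$ is \emph{vacant} if no present block is contained in it. A present block \emph{belongs} to the cell containing its first site. By Lemma~\ref{sep}, at most four blocks belong to one cell. Let $\mathcal N$ be the number of present blocks contained in $\Lambda$. All estimates below are uniform in $\omega$.

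\begin{lemma}\label{dense}
Any $m$ given cells in $\Lambda$ are all vacant with probability at most $(Ce^{-\beta})^m$, where $C$ does not depend on $\beta$ or $\Lambda$. For large $\beta$,
\[
\Pb\big(\mathcal N<(1-1/r)|\Lambda|/M\big)\to0\qquad(L\to\infty).
\]
\end{lemma}

\begin{proof}
Let $U$ be the union of the middle thirds of the $m$ cells. Write $\beta H=H'+V-\beta\mathcal N_U$. Here $\mathcal N_U$ is the sum of $\Pi_u$ over the blocks meeting $U$, and $V$ collects the terms (\ref{tb})--(\ref{td}) meeting $U$. Then $\|V\|\le C_1m$, and $H'$ acts outside $U$. Put $Z'=\tr_{\Lambda\setminus U}e^{-H'}$.

By the min--max principle, compressing a Hamiltonian to a subspace cannot increase its partition function. The subspace on which all $m$ cells are vacant is invariant under $H$, and $\mathcal N_U=0$ on it. Its weight is therefore at most $e^{C_1m}2^{Mm}Z'$. Now compress instead to a fixed configuration on $U$ with a block in each middle third. This gives $\Xi^{\omega,\Lambda}\ge e^{(\beta-C_1)m}Z'$, and the first claim follows.

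For the second claim, write $\beta H=-\beta\mathcal N+V'$. Then $\|V'\|\le C_2|\Lambda|+\beta\,O(L^{d-1})$, with $C_2$ independent of $\beta$. Some configuration has $\mathcal N\ge|\Lambda|/M-L^{d-1}$. So the probability is at most
\[
2^{|\Lambda|}\exp\big(2\|V'\|-\beta|\Lambda|/(rM)+\beta L^{d-1}\big),
\]
which tends to zero for large $\beta$.
\end{proof}

Call a cell \emph{interior} if its distance from the complement of $\Lambda$ exceeds $30M$.

\begin{lemma}\label{order}
Let $J$ and then $\beta$ be large enough. For any two interior cells, with probability at least $1-1/r$, neither is vacant and all blocks belonging to them have the same label.
\end{lemma}

\begin{proof}
An Ising ferromagnet without field can be coupled with independent bond percolation of parameters $\tanh K_e$ so that open edges join equal spins. This is the Edwards--Sokal coupling combined with the comparison inequality for the random-cluster model \cite[Sections 1.4 and 3.4]{Gr}. Apply it conditionally on the environment.

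Assign each regular edge to a cell to which one of its blocks belongs. A cell receives at most $8n$ edges. Call it \emph{defective} if it is vacant or if one of these edges is closed. By Lemmas~\ref{ising} and~\ref{dense}, any $m$ given cells in $\Lambda$ are all defective with probability at most $\eta_0^m$, where
\[
\eta_0=Ce^{-\beta}+8n(1-\tanh^3J).
\]
An interior cell is \emph{good} if no cell within distance $3$ of it, in the maximum norm on indices, is defective. Otherwise it is \emph{bad}. Among any $m$ cells, at least $m/7^d$ have disjoint neighbourhoods of this kind. So $m$ given interior cells are all bad with probability at most $\eta_1^m$, where $\eta_1=(7^d\eta_0)^{1/7^d}$. We can make $\eta_1$ as small as we wish.

Near a good cell, consider two blocks belonging to cells whose indices differ by $\pm2e_1\pm e_i$ or $\pm3e_1\pm e_i$, with $i\ge2$. They are partners, and for each $j$ their label spins are joined by three open edges. Such steps lead from the good cell to itself and to each of its nearest neighbours, within distance $3$. Indeed, alternate between two adjacent rows, and let the first index change along
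\[
0,2,0\qquad\text{or}\qquad 0,\pm3,\pm1\qquad\text{or}\qquad 0,2,-1,1,-2,0 .
\]
It is therefore enough to join the two given cells by a nearest-neighbour path of good cells.

The interior cells form a box whose aspect ratio is bounded in terms of $M$. Changing one coordinate at a time, at the cost of a factor $d$, we may assume that the two cells lie in one planar rectangular section of it. If no good path joins them, planar duality gives a set of bad cells, connected through nearest and diagonal neighbours, that separates them or contains one of them.

Let this set have $m$ cells. If $m$ is less than both sides of the rectangle, the complement of the bounding box of the set is connected, so this box contains one of the two cells. Otherwise the rectangle has diameter at most $C_3m$, with $C_3$ depending only on $M$. In both cases the set lies within $C_3m$ of one of the two cells. There are at most $C_4^m$ such sets, with $C_4$ depending only on $M$. The probability of failure is thus at most $d\sum_{m\ge1}(C_4\eta_1)^m\le1/r$.
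\end{proof}

\noindent{\bf The information spectrum.}
Fix an interior cell. Let $a^*$ be the label of the leftmost block belonging to it, or an independent uniform label if there is none. By Lemma~\ref{ising}(a), $a^*$ is exactly uniform on $\{\pm1\}^k$, for every $\omega$.

Following (\ref{factor}), write $I^{\omega,\Lambda}=I_1+I_2$, where
\[
I_1=-\frac1{|\Lambda|}\sum_{u\ \mathrm{whole}}\log_2\pi(y_u|a_u),\qquad I_2=-\frac1{|\Lambda|}\log_2\kappa' .
\]
Given everything else, the payloads are independent with laws $\pi(\cdot|a_u)$. Hence $I_1$ differs from $\nu|\Lambda|^{-1}\sum_u\theta_{a_u}$ by $O(|\Lambda|^{-1/2})$ in mean. By (\ref{nu}) and Lemma~\ref{dense}, the expected fraction of $\Lambda$ outside these payloads is at most $4/r+o(1)$. By Lemma~\ref{order}, the expected number of whole blocks with $a_u\ne a^*$ is at most $4|\Lambda|/(3Mr)+O(L^{d-1})$. Therefore
\[
\E|I_1-\theta_{a^*}|\le6/r+o(1).
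\]

The numbers $\kappa'$ are the probabilities of the eigenvectors with these payloads erased. So $I_2\ge0$, and $|\Lambda|\,\E I_2$ is their Shannon entropy. There are at most $2|\Lambda|/M$ whole blocks, and each is determined by the first site of its core. The set of whole blocks thus has entropy at most $h_2(2/M)|\Lambda|$, where $h_2$ is the binary entropy function. Given this set, the remaining entropy is at most the number of sites outside the payloads. So $\E I_2\le h_2(2/M)+4/r+o(1)$, and
\[
\E|I^{\omega,\Lambda}-\theta_{a^*}|\le10/r+h_2(2/M)+o(1).
\]
The right side is below $\epsilon/2$ for large $r$, $\Delta$ and $L$. This proves part (a).

For part (b), put $O_x=\sum_u\Pi_u\,a_{u,1}$, where $u$ runs over the sites of the cell $x$. For interior cells $x,x'$, Lemma~\ref{ising} gives $\langle O_x\rangle=0$. Since $|O_x|\le4$, Lemma~\ref{order} gives $\langle O_xO_{x'}\rangle\ge1-17/r\ge1/2$. Both relations pass to mixtures, and they hold for all $x,x'$ in any limit along cubes $\Lambda\nearrow\Z^d$. As in Proposition~\ref{toy}, such a limit is not an extremal KMS state. \hfill$\square$

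\section{Proof of Theorem \ref{unstable}}\label{proof2}

Put $\eta=\lambda^2$. The classical part of $Q$ gives energy $\eta$ to each nearest-neighbour bond with opposite spins. Let $H_1$ be the Hamiltonian of $\Phi_0$ and this part, in a square $\Lambda$ of even side $L$ with boundary condition $\sigma$. Let $\Pb_1$ and $\E_1$ refer to its Gibbs measure, and let $\bar s=|\Lambda|^{-1}\sum_xs_x$.

Reflection in a midline of $\Lambda$, followed by a flip of all spins, preserves $\sigma$ and $\Pb_1$ and reverses $\bar s$. We first show that $\Pb_1$ is close to a mixture of two magnetized phases. We then add a quantum term that changes the entropy of one phase without changing its weight.

\begin{lemma}\label{magn}
For $\beta\ge\beta_0(\lambda)$ and all large even $L$, we have $\E_1|\bar s|\ge0.95$.
\end{lemma}

\begin{proof}
The outermost sites of $\Lambda$ form a cycle, which we call the ring. Call a pair of sites \emph{broken} if their spins differ. Let $E(s)$ be the energy of the pairs inside $\Lambda$, and let $b(s)$ be the number of broken ring bonds.

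A ring site $x$ other than a corner has two outside diagonal neighbours with spin $\sigma_x$, and one outside nearest neighbour with spin $-\sigma_x$. Hence
\begin{equation}\label{h1}
H_1(s)=\mathrm{const}+E(s)-(1-\eta/2)\sum_{x\in\mathrm{ring}}s_x\sigma_x+O(1).
\end{equation}
Since $\sigma$ alternates along the ring, the sum has modulus at most $b(s)$.

From each broken ring bond, run a ladder of $\lceil1/\eta\rceil$ parallel bonds inwards. If all of them are broken, they cost at least $1$. Otherwise some plaquette of the ladder has one broken and one unbroken rung, and so has a broken diagonal, which costs $1$. Away from the corners, different ladders use different rungs and plaquettes. Thus
\begin{equation}\label{ladder}
b(s)\le E(s)+C_\eta .
\end{equation}

Split the broken nearest-neighbour bonds in $\Lambda$ into components, two bonds being adjacent if they lie on a common plaquette. Each component meets every plaquette in an even number of bonds, so it is the set of broken bonds of some configuration. The energy $E$ is additive over components.

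Let $\Gamma$ be the union of the components that contain a ring bond. Write $s=s's''$, where $s'$ has broken bonds $\Gamma$ and $s''=+1$ on the ring. By (\ref{h1}), and by (\ref{ladder}) applied to $s'$,
\[
H_1(s)-H_1(s'')\ge(\eta/2)E(s')-C'_\eta\ge\eta^2|\Gamma|/2-C'_\eta .
\]
For given $\Gamma$, the map $s\mapsto s''$ is at most two-to-one. There are at most $C_5^{\,m+L}$ choices of $\Gamma$ with $m$ bonds, where $C_5$ is an absolute constant. So $\Pb_1(|\Gamma|>L/10)\to0$ for large $\beta$. If $|\Gamma|\le L/10$, then $s'$ takes a single value on all rows and columns that contain no bond of $\Gamma$. These cover all but $L^2/100$ sites.

If $s''_x=-1$, some component without ring bonds separates $x$ from the ring. If it has $m$ bonds, erasing it lowers $H_1$ by at least $\eta m$. There are at most $C_6^m$ such components for a given $x$. So $\Pb_1(s''_x=-1)\le1/100$ for large $\beta$. Together these bounds give $\E_1|\bar s|\ge0.96-o(1)$.
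\end{proof}

Consider the window $X_x=x+\{-1,0,1,2\}\times\{-1,0,1\}$, and call $x+e_1$ its \emph{free site}. Let $P_x$ project on the configurations with $s_x=-1$ and with spin $+1$ at all other sites of $X_x$ except the free one. When $P_x=1$, the Hamiltonian $H_1$ acts on the free site as $D=\mathrm{diag}(0,4+2\eta)$, up to a constant. Complete the definition of $Q$ by
\[
Q_{X_x}=P_x\,(\alpha\tau^1_{x+e_1}+\gamma),\qquad \alpha=\lambda^{12}/2,
\]
where $\gamma\in[-\alpha,\alpha]$ is determined by
\begin{equation}\label{tune}
\tr e^{-\beta(D+\alpha\tau^1+\gamma)}=\tr e^{-\beta D}.
\end{equation}
Then $\|Q_X\|\le\lambda^{s(X)}$ for all $X$, and $Q$ does not commute with $\Phi_0$. Let $S_0$ and $S_1$ be the entropies of the one-qubit Gibbs states of $D$ and $D+\alpha\tau^1$. The second matrix has the larger gap, so $S_1<S_0$.

A window not contained in $\Lambda$ has an entire side outside $\Lambda$. As $\sigma$ alternates along that side, its term vanishes.

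Suppose that $P_x=1$ and that $x+e_1\in X_y$ for some $y\ne x$. Then $y\in X_x$. So $P_y=1$ would force $y=x+e_1$, which is impossible because $s_x=-1$. Hence all the $P_x$ are conserved. The Hilbert space splits into sectors, obtained by fixing all spins except the free sites of the $N(s)=\sum_xP_x$ active windows. In each sector these free sites are independent qubits. By (\ref{tune}), each sector has the same probability under $\rho^{\sigma,\Lambda}$ as under $\Pb_1$.

Couple the random eigenvector and a configuration $s$ with law $\Pb_1$ so that they lie in the same sector. Chebyshev's inequality within each sector gives $\E|I^{\sigma,\Lambda}-Y|\to0$, where
\[
Y=|\Lambda|^{-1}\big(-\log_2\Pb_1(s)-(S_0-S_1)N(s)\big).
\]
By the symmetry of $\Pb_1$, both $\bar s$ and $\bar s\log_2\Pb_1(s)$ have mean zero. Since $|\bar s|\le1$,
\begin{equation}\label{dev}
\E_1|Y-\E_1Y|\ge(S_0-S_1)\,|\Lambda|^{-1}\,\E_1[N\bar s].
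\end{equation}

Let $f|\Lambda|$ be the number of windows in $\Lambda$ on which all spins are $+1$. Setting the spins at $x$ and $x+e_1$ to $+1$ changes $\bar s$ by at most $4/|\Lambda|$. Therefore
\[
|\Lambda|^{-1}\E_1[N\bar s]=e^{-\beta(4+4\eta)}\big(1+e^{-\beta(4+2\eta)}\big)\,\E_1[f\bar s]+o(1).
\]
Each site lies in twelve windows, so $1-6(1-\bar s)-o(1)\le f\le(1+\bar s)/2$. This gives
\[
f\bar s\ge\max(\bar s,0)-6(1-|\bar s|)-o(1).
\]
By symmetry and Lemma~\ref{magn}, $\E_1[f\bar s]\ge0.475-0.3-o(1)$.

It now follows from (\ref{dev}) that $\E|I^{\sigma,\Lambda}-\E I^{\sigma,\Lambda}|$ stays bounded away from zero. The variables $I^{\sigma,\Lambda}$ are uniformly bounded, so they cannot converge in probability to a constant. Moreover, there is $\delta>0$ such that
\[
\Pb\big(I^{\sigma,\Lambda}>\E I^{\sigma,\Lambda}+2\delta\big)\ge2\delta
\]
for all large even $L$. The bound on the fidelity follows from (\ref{fid}). \hfill$\square$

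\end{document}
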